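# SHARP WORST-CASE GROWTH OF MANN ITERATES WITH SPLIT FEASIBILITY AND GENERALIZED PROJECTION STEPS IN REAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration that alternates a Mann step for a nonexpansive mapping with a generalized projection, a resolvent, or a sufficiently short dual gradient step for a split feasibility problem. We assume that a solution exists. In Hilbert spaces the iterates are then bounded. We show that in other spaces they can be unbounded, and we determine how fast they can grow. In 2-uniformly convex and 2-uniformly smooth spaces the growth is $O(n^{1/2})$, and this order is attained in $Y\oplus_2\mathbb R$ for every non-Hilbert space $Y$ of this class. In $L_q$ of dimension at least three, with $1<q<\infty$ and $q\ne2$, the worst-case order is exactly $n^{1/\min\{q,4\}}$. It is attained by a generalized projection and an affine nonexpansive retraction.

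**Keywords.** Generalized projection; Mann iteration; Split feasibility problem; Unbounded iterates.

## 1. INTRODUCTION

Given closed convex sets $C$ and $Q$ in two Hilbert spaces and a bounded linear operator $A$ between these spaces, the split feasibility problem of Censor and Elfving [1] asks for $p\in C$ with $Ap\in Q$. When $C$ is the fixed point set $F(S)$ of a mapping $S$, the problem reads

$$\text{find } p\in F(S)\text{ such that } Ap\in Q. \tag{1.1}$$

A common approach combines the gradient step $R=I-\gamma A^*(I-P_Q)A$ of Byrne [2] with the iteration of Mann [3]. In the form given by Schu [4] for asymptotically nonexpansive mappings, this leads to

$$z_n=Rx_n,\qquad x_{n+1}=(1-\alpha_n)z_n+\alpha_nS^nz_n. \tag{1.2}$$

If $S$ is nonexpansive and $\gamma$ is small, neither step increases the distance to a solution. Hence $\{x_n\}$ is bounded.

In a Banach space the two steps belong to different theories. Products of nonexpansive mappings are controlled by the norm; see Bruck and Reich [5]. Generalized projections, monotone resolvents and dual gradient steps are controlled by a Bregman distance; see Reich [6], Alber [7], and Schöpfer, Schuster and Louis [8].

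Both theories occur in the paper of Ezeora and Ogbonna [9]. Their Proposition 2.1 concerns the boundedness of an iteration of type (1.2) due to Tang et al. [10], under hypotheses that no non-Hilbert space satisfies. Their Theorem 3.1 uses dual steps in all 2-uniformly convex and 2-uniformly smooth spaces. This suggests extending the boundedness statement to all those spaces by taking one of the dual steps as $R$ in (1.2).

In this paper, we show that this extension is false, and we find the optimal substitute for boundedness. Suppose that $S$ is nonexpansive, a solution exists, and $R$ is one of the steps in Lemma 2.2 below. The worst-case orders are as follows, where $L_q$ has dimension at least three.

| Class of spaces | Order of $\Vert x_n\Vert$ | Attained by |
|---|---|---|
| 2-uniformly convex and 2-uniformly smooth | $n^{1/2}$ | a gradient step, and a generalized projection |
| the same, with a $\theta$-Hölder second derivative, $0<\theta\le1$ | $n^{1/(2+2\theta)}$ | a generalized projection |
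| $L_q$, $1<q<\infty$, $q\ne2$ | $n^{1/\min\{q,4\}}$ | a generalized projection |
| $L_q$, $1<q<2$, gradient steps only | $n^{1/2}$ | a gradient step with affine data |

Each order is attained in dimension three, for every constant $\alpha_n=\alpha\in(0,1]$. In the first two rows the norm can be arbitrarily close to Euclidean.

Unbounded orbits of two projections are familiar in Hilbert spaces when there is no fixed point; see, e.g., [11]. Our examples with affine $S$ start from such an inconsistent planar problem. We then use a third dimension to add a solution without changing the orbit. We know of no earlier determination of the growth for the consistent problems considered here.

Section 2 contains the background and the lemmas. Section 3 contains the upper bounds and the matching examples. Section 4 applies them to the proximal point method.

## 2. PRELIMINARIES

All Banach spaces are real, smooth, strictly convex and reflexive. The normalized duality mapping $J:E\to E^*$ is the derivative of $\Phi=\frac12\|\cdot\|^2$. It is bijective, homogeneous, strictly monotone and norm-to-weak continuous. Put

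$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

Then $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$, and

$$\phi(p,x)=\phi(p,u)+\phi(u,x)+2\langle u-p,Jx-Ju\rangle. \tag{2.1}$$

By Xu [12], 2-uniform convexity and 2-uniform smoothness are equivalent, respectively, to the left and right inequalities in

$$c\|x-y\|^2\le\phi(x,y)\le 2k^2\|x-y\|^2,\qquad x,y\in E, \tag{2.2}$$

with some $c,k>0$. The least $k$ is the best smoothness constant. In $L_q$ with $1<q\le2$, the left inequality holds with $c=q-1$.

A mapping $S:E\to E$ is asymptotically nonexpansive if $S^n$ is $\ell_n$-Lipschitz, where $1\le\ell_n\to1$. It is a retraction if $S^2=S$. A mapping $U$ with $F(U)\ne\emptyset$ is relatively quasi-nonexpansive if $\phi(p,Ux)\le\phi(p,x)$ for all $x\in E$ and $p\in F(U)$.

Let $A:E\to E_2$ be bounded, linear and nonzero, and let $J_2$ be the duality mapping of $E_2$. Tang et al. [10] studied (1.2) with

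$$Rx=x+\gamma J^{-1}A^*J_2(T-I)Ax, \tag{2.3}$$

where $T$ is a quasi-strict pseudocontraction and $k<1/\sqrt2$. Ezeora and Ogbonna [9, Proposition 2.1] questioned the proof of boundedness and gave another one, keeping the restriction on $k$. Chidume [13] pointed out the problem with this restriction. Indeed, $y=0$ in (2.2) gives $2k^2\ge1$, and equality yields the parallelogram law.

The main algorithm of [9] puts no such restriction on $k$. In place of (2.3) it uses the dual gradient step

$$G_\gamma x=J^{-1}\big(Jx+\gamma A^*J_2(P_Q-I)Ax\big), \tag{2.4}$$

where $P_Q$ is the metric projection onto a closed convex set $Q\subset E_2$. When $E$ is a Hilbert space, this is (2.3) with $T=P_Q$. The algorithm also uses averages taken in $E^*$ and the resolvent $J_\lambda^B=(J+\lambda B)^{-1}J$ of a maximal monotone operator $B$.

**Lemma 2.1.** [7] *Let $C\subset E$ be nonempty, closed and convex, and let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ on $C$. A point $u\in C$ equals $\Pi_Cx$ if and only if $\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$.*

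Thus the generalized projection $\Pi_C$ is the resolvent of the normal cone operator of $C$, for every $\lambda>0$.

**Definition 2.1.** Let $\kappa>0$. A mapping $R:E\to E$ is *$\kappa$-firm at $p$* if

$$\phi(p,Rx)+\kappa\,\phi(Rx,x)\le\phi(p,x),\qquad x\in E.$$

The following estimates are standard; compare [7, 8, 14].

**Lemma 2.2.**

(1) *$J_\lambda^B$ is 1-firm at every $p\in B^{-1}(0)$. In particular, $\Pi_C$ is 1-firm at every $p\in C$.*

(2) *If $U$ is relatively quasi-nonexpansive and $0<\beta<1$, then $J^{-1}((1-\beta)J+\beta JU)$ is $(1-\beta)$-firm at every $p\in F(U)$.*

(3) *Let $E$ be 2-uniformly convex, $Ap\in Q$ and $0<\gamma<2c/\|A\|^2$. With $\kappa=2c/(\gamma\|A\|^2)-1$ and $u=G_\gamma x$,*

$$\phi(p,x)-\phi(p,u)\ge\frac\kappa c\|Jx-Ju\|^2\ge\kappa\,\phi(u,x). \tag{2.5}$$

*Proof.* In (1), the last term of (2.1) is nonnegative by monotonicity. For (2), add the identities (2.1) for $x$ and for $Ux$ with weights $1-\beta$ and $\beta$. Their last terms cancel.

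For (3), put $g=Jx-Ju$. The variational inequality for $P_Q$ gives

$$\langle x-p,g\rangle\ge\gamma\|Ax-P_QAx\|^2\ge\frac{\|g\|^2}{\gamma\|A\|^2}.$$

Since $\phi(x,u)+\phi(u,x)=2\langle x-u,g\rangle$, each of these two terms is at most $2\|g\|\|x-u\|-c\|x-u\|^2\le\|g\|^2/c$. By (2.1), $\phi(p,x)-\phi(p,u)=2\langle x-p,g\rangle-\phi(x,u)$, and (2.5) follows. □

The next lemma is related to the characterization of inner products by symmetric orthogonality [15]. We give a direct proof, which also covers dimension two.

**Lemma 2.3.** *If $Y$ is not a Hilbert space, there are $y,y',v\in Y$ with $\|v\|=1$ and*

$$\langle v,Jy-Jy'\rangle>0>\langle y-y',Jv\rangle .$$

*Proof.* Suppose that no such vectors exist. Let $y\ne y'$ and $\langle v,Jy-Jy'\rangle=0$. Apply the supposition to $\pm v+\varepsilon(y-y')$ and let $\varepsilon\downarrow0$. This gives $\langle y-y',Jv\rangle=0$.

The case $y'=0$ shows that $\langle v,Jy\rangle=0$ implies $\langle y,Jv\rangle=0$. Combining the two facts, $\langle v,Jy-Jy'\rangle=0$ implies $\langle v,J(y-y')\rangle=0$. The nonzero functionals $Jy-Jy'$ and $J(y-y')$ therefore have the same kernel.

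In any two-dimensional subspace choose unit vectors with $\langle e_2,Je_1\rangle=\langle e_1,Je_2\rangle=0$. Let $y=ae_1+be_2$. Taking $y'=be_2$ gives $\langle e_2,Jy\rangle=b$, and likewise $\langle e_1,Jy\rangle=a$. Hence $\|y\|^2=a^2+b^2$. So $Y$ satisfies the parallelogram law, a contradiction. □

## 3. MAIN RESULTS

We begin with the upper bounds.

**Theorem 3.1.** *Let $R:E\to E$ be $\kappa$-firm at $p$. Assume one of the following:*

(a) *$E$ is 2-uniformly smooth, and $r=2$;*

(b) *$E$ is 2-uniformly convex, $\Phi$ is twice Fréchet differentiable away from $0$, $\Phi''$ is $\theta$-Hölder on the unit sphere with $0<\theta\le1$, and $r=2+2\theta$;*

(c) *$E=L_q$ with $1<q<\infty$, and $r=\min\{q,4\}$;*

(d) *$E=L_q$ with $1<q<2$, the data $R=G_\gamma$, $p$, $\kappa$ are as in Lemma 2.2(3), and $r=2$.*

*Then there is a constant $K$, depending only on $E$, $r$ and $\kappa$, such that*

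$$\|Rx-p\|^r\le\|x-p\|^r+K\|p\|^r,\qquad x\in E. \tag{3.1}$$

*If, moreover, $S$ is asymptotically nonexpansive, $\Lambda=\prod_n\ell_n<\infty$, $Sp=p$ and $\alpha_n\in[0,1]$, then the sequence (1.2) satisfies*

$$\|x_n-p\|\le\Lambda\big(\|x_1-p\|^r+K(n-1)\|p\|^r\big)^{1/r}. \tag{3.2}$$

*Proof.* Since $\|x_{n+1}-p\|\le\ell_n\|Rx_n-p\|$, (3.2) follows from (3.1) by induction. The proof of (3.1) has five steps. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $E$, $r$ and $\kappa$.

**Step 1.** Reduce (3.1) to an estimate for $D(y)=\phi(y-p,y)$.

Put $u=Rx$ and $t=\|x\|$. If $p=0$, then $\|u\|\le\|x\|$. Otherwise we rescale the triple $(p,x,u)$ so that $\|p\|=1$. From $\phi(p,u)\le\phi(p,x)$ we get $\|u\|\le t+2$, so it suffices to treat large $t$. We may assume $\|u-p\|\ge\|x-p\|$, and then $\|u\|\ge t-2$.

Define $\sigma\ge0$ by $\sigma^2=\phi(p,x)-\phi(p,u)$, so that $\sigma^2\ge\kappa\phi(u,x)$. We have

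$$D(y)=\|y-p\|^2-\|y\|^2+2\langle p,Jy\rangle=\|y-p\|^2+1-\phi(p,y).$$

Therefore

$$\|u-p\|^2-\|x-p\|^2=D(u)-D(x)-\sigma^2 .$$

It is enough to prove

$$D(u)-D(x)\lesssim\sigma t^{1-r/2}+t^{2-r}. \tag{3.3}$$

Indeed, Young's inequality then gives $\|u-p\|^2-\|x-p\|^2\lesssim t^{2-r}$. Both norms are comparable to $t$, so the mean value theorem gives (3.1).

**Step 2.** Prove (3.3) in cases (a) and (b).

In case (a), $0\le D\le2k^2$.

In case (b), $\Phi''$ is homogeneous of degree zero. Hence

$$\|\Phi''(y)-\Phi''(y')\|\lesssim\big(\|y-y'\|/\|y\|\big)^\theta,\qquad y,y'\ne0 .$$

For $\|y\|>1$ we have

$$D(y)=2\int_0^1(1-s)\Phi''(y-sp)[p,p]\,ds,\qquad D'(y)=2\int_0^1\big(\Phi''(y)-\Phi''(y-sp)\big)p\,ds .$$

Use the first formula if $\|u-x\|>1$ and the second otherwise. In both cases $|D(u)-D(x)|\lesssim t^{-\theta}\|u-x\|$. By (2.2), $\|u-x\|\lesssim\sigma$, which gives (3.3).

**Step 3.** Express $D$ through three integrals when $E=L_q$.

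For real $a,d$ put $j(a)=|a|^{q-1}\operatorname{sgn}a$ and

$$b(a,d)=|a-d|^q-|a|^q+q\,j(a)d .$$

Then $0\le b(a,d)\lesssim|d|^q$ if $q\le2$, and $0\le b(a,d)\lesssim(|a|+|d|)^{q-2}d^2$ if $q>2$. For $a\ne0$,

$$\partial_ab(a,d)=q\big(j(a-d)-j(a)+j'(a)d\big). \tag{3.4}$$

Define

$$M_0(y)=\int|y|^q,\qquad M_1(y)=q\int j(y)p,\qquad M_2(y)=\int b(y,p).$$

Recall that $Jy=\|y\|^{2-q}j(y)$. With $\omega(s)=s^{2/q}$, it follows that

$$D=\Psi(M_0,M_1,M_2):=\omega(M_0-M_1+M_2)-\omega(M_0)+\omega'(M_0)M_1 .$$

The triples belonging to $x$ and $u$, and the segment between them, satisfy

$$M_0\asymp t^q,\qquad|M_1|\lesssim t^{q-1},\qquad0\le M_2\lesssim t^{\max\{q-2,0\}}.$$

On this segment Taylor's formula gives

$$|\Psi|\lesssim t^{2-q}M_2+1, \tag{3.5}$$

$$|\partial_0\Psi|\lesssim t^{2-2q}M_2+t^{-q},\qquad|\partial_1\Psi|\lesssim t^{1-q},\qquad|\partial_2\Psi|\lesssim t^{2-q}. \tag{3.6}$$

Write $\Delta M_i=M_i(u)-M_i(x)$.

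**Step 4.** Prove (3.3) for $q\le2$.

In case (c), (3.5) gives $D(u)-D(x)\le D(u)\lesssim t^{2-q}$, as required.

In case (d), (2.5) gives $|\|u\|-\|x\||\le\|Ju-Jx\|\lesssim\sigma$. Hence $|\Delta M_0|\lesssim t^{q-1}\sigma$ and $\|j(u)-j(x)\|_{q'}\lesssim t^{q-2}\sigma$, where $q'=q/(q-1)$.

For $q<2$ we have $|j(a-d)-j(a)|\lesssim|a|^{q-2}|d|$. So (3.4) yields $|\partial_ab|\lesssim j'(a)|d|$, and therefore

$$|\Delta M_1|+|\Delta M_2|\lesssim\int|j(u)-j(x)||p|\lesssim t^{q-2}\sigma .$$

By (3.6), $|D(u)-D(x)|\lesssim\sigma$.

**Step 5.** Prove (3.3) for $q>2$.

Let $\mathcal M(a)=|a|^{q/2}\operatorname{sgn}a$ be the Mazur map. We use the elementary comparisons

$$|a'|^q-|a|^q-qj(a)(a'-a)\asymp(|a|+|a'|)^{q-2}(a'-a)^2\asymp\big(\mathcal M(a')-\mathcal M(a)\big)^2 .$$

For $\hat x=x/\|x\|$ and $\hat u=u/\|u\|$, integration gives $1-\langle\hat u,J\hat x\rangle\asymp\|\mathcal M\hat u-\mathcal M\hat x\|_2^2$. Also,

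$$\phi(u,x)=(\|u\|-\|x\|)^2+2\|u\|\|x\|\big(1-\langle\hat u,J\hat x\rangle\big).$$

Thus $|\|u\|-\|x\||\lesssim\sigma$ and $\|\mathcal M\hat u-\mathcal M\hat x\|_2\lesssim\sigma/t$. With $m=|x|+|u|$, it follows that

$$N:=\Big(\int m^{q-2}(u-x)^2\Big)^{1/2}\asymp\|\mathcal Mu-\mathcal Mx\|_2\lesssim t^{q/2-1}\sigma .$$

Consequently,

$$|\Delta M_0|\lesssim t^{q-1}\sigma,\qquad|\Delta M_1|\lesssim N\Big(\int m^{q-2}p^2\Big)^{1/2}\lesssim t^{q-2}\sigma. \tag{3.7}$$

It remains to estimate $\Delta M_2$. On the set $\{m\le8|p|\}$ we have $|b(u,p)-b(x,p)|\lesssim|p|^q$. On its complement $\Omega$ we claim that

$$|b(u,p)-b(x,p)|\lesssim m^{q-3}p^2|u-x| .$$

Where $|u-x|\ge m/4$, this follows from the bound on $b$. Elsewhere, every $a$ between $x$ and $u$ satisfies $2|p|<m/4\le|a|\le m$. Then (3.4) gives $|\partial_ab|\lesssim m^{q-3}p^2$, which proves the claim.

Next,

$$\int_\Omega m^{q-4}p^4\lesssim t^{q-r}.$$

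For $q\le4$ this holds because the integrand is at most $|p|^q$. For $q>4$ it follows from Hölder's inequality. By the Cauchy–Schwarz inequality,

$$|\Delta M_2|\lesssim1+Nt^{(q-r)/2}\lesssim1+\sigma t^{q-1-r/2}. \tag{3.8}$$

Combining (3.6)–(3.8), we obtain

$$|D(u)-D(x)|\lesssim\sigma t^{-1}+t^{2-q}+\sigma t^{1-r/2}.$$

Since $r\le4$ and $r\le q$, this implies (3.3). □

**Remark 3.1.** For nonexpansive $S$, the same induction gives (3.2) with $\Lambda=1$ when $S^n$ is replaced by $S$ in (1.2). In all the examples below $S$ is a retraction, so the two iterations coincide.

We turn to the lower bounds. From now on, $\alpha_n=\alpha\in(0,1]$ is an arbitrary constant.

**Theorem 3.2.** *Let $Y$ be a non-Hilbert space, $E=Y\oplus_2\mathbb R$ and $\gamma>0$. There are a nonexpansive retraction $S$ of $E$, a norm-one functional $A:E\to\mathbb R$, a closed half-line $Q$ and a point $x_1$ such that (1.1) has a solution and the sequence (1.2) with $R=G_\gamma$ satisfies*

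$$\lim_{n\to\infty}n^{-1/2}\|x_n\|\in(0,\infty).$$

*The same sequence is generated by $R=\Pi_C$ for a half-space $C$ that meets $F(S)$.*

*Proof.* Take $y,y',v$ from Lemma 2.3, and put

$$g=Jy-Jy',\qquad\hat y=y'+\frac{y-y'}\alpha,\qquad p=y'-Mv,\qquad d=\|\hat y-p\| .$$

As $M\to\infty$, we have $d-M\to\alpha^{-1}\langle y-y',Jv\rangle<0$ and $\langle y-p,g\rangle\to\infty$. Fix $M$ such that $0<d<M$ and $\langle y-p,g\rangle\ge\|g\|^2/\gamma$. Define

$$A(\eta,t)=\frac{\langle\eta,g\rangle}{\|g\|},\qquad Q=\Big(-\infty,\ \frac{\langle y,g\rangle}{\|g\|}-\frac{\|g\|}\gamma\Big],\qquad C=\{(\eta,t):\langle\eta-y',g\rangle\le0\}.$$

Then $A(p,0)\in Q$ and $(p,0)\in C$. Since $J(\eta,t)=(J\eta,t)$, we get

$$G_\gamma(y,t)=\Pi_C(y,t)=(y',t),\qquad t\in\mathbb R .$$

With $e=(\hat y-p)/d$, define

$$S(\eta,t)=\Big(p+\min\{\|\eta-p\|,d\}\,e,\ \sqrt{t^2+(\|\eta-p\|-d)_+^2}\Big).$$

The map $s\mapsto(\min\{s,d\},(s-d)_+)$ is 1-Lipschitz into the Euclidean plane, so $S$ is nonexpansive. It is a retraction onto $[p,\hat y]\times[0,\infty)$, and hence it fixes $(p,0)$.

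Put $\delta=M-d>0$. Then $S(y',t)=(\hat y,\sqrt{t^2+\delta^2})$. Starting from $x_1=(y,0)$, we obtain $x_n=(y,t_n)$ with

$$t_{n+1}=(1-\alpha)t_n+\alpha\sqrt{t_n^2+\delta^2}.$$

Thus $t_n\to\infty$ and $t_{n+1}^2-t_n^2\to\alpha\delta^2$. □

If $Y$ satisfies (2.2), then $Y\oplus_2\mathbb R$ does so with the same constants. For example, let $Y$ be the plane with the norm $(\|\cdot\|_2^2+\varepsilon\|\cdot\|_4^2)^{1/2}$. This shows that case (a) of Theorem 3.1 is sharp in dimension three, with $c$ and $2k^2$ arbitrarily close to 1.

Smoother norms need a different construction. We write points of $\mathbb R^3$ as $(\tau,\xi,h)$.

**Proposition 3.1.** *Let $0<\theta\le1$. Consider a smooth and strictly convex norm on $\mathbb R^3$ that is even in $h$ and has $\|(1,0,0)\|=1$. Assume that:*

(1) *$\psi(s)=\Phi(1,0,s)$ is of class $C^4$ near $0$, and $a:=\psi''(0)>0$;*

(2) *$\chi(s)=\partial_\xi\Phi(1,0,s)$ is of class $C^1$ for small $s\ge0$, with $\chi(0)=0$ and $\chi'(s)\ge bs^\theta$ for some $b>0$.*

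*Let $S(\tau,\xi,h)=(\tau,\xi,1)$. Then $S$ is an affine nonexpansive retraction. There are a closed convex set $C$ meeting $F(S)$ and a point $x_1$ such that (1.2), with $R=\Pi_C$, satisfies*

$$\lim_{n\to\infty}n^{-1}\|x_n\|^{2+2\theta}=(2+2\theta)\,a\alpha\theta .$$

*Proof.* The linear part of $S$ is the mean of the identity and an isometry, so $S$ is nonexpansive. Put $f(\tau)=\tau^{-\theta}$ and

$$C_0=\{(\tau,0,h):\tau>0,\ h\ge1+f(\tau)\},\qquad p=(0,3a/b,1),\qquad C=\overline{\operatorname{conv}}\,(C_0\cup\{p\}).$$

Then $p\in C\cap F(S)$, although $C_0$ does not meet $F(S)$. Consider the points

$$x=x(\tau)=\big(\tau,0,1+(1-\alpha)f(\tau)\big),\qquad u=\big(\tau',0,1+f(\tau')\big),$$

where $\tau'=\tau+\delta$ and $0\le\delta\le1$. Write $Ju-Jx=(\nu,\zeta,\lambda)$. All estimates below hold as $\tau\to\infty$, uniformly in $\delta$.

**Step 1.** Choose $\delta$ so that $u=\Pi_{C_0}x$.

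On the plane $\xi=0$ we have $\Phi=\tau^2\psi(s)$ with $s=h/\tau$. Since $\psi$ is even, as $s\to0$,

$$\Phi_{\tau\tau}=1+o(1),\qquad\Phi_{hh}=a+o(1),\qquad\Phi_{\tau h}=\psi'(s)-s\psi''(s)=O(|s|^3).$$

The third coordinate of $u-x$ is $(\alpha+o(1))\tau^{-\theta}$. Integration along the segment from $x$ to $u$ gives

$$\nu=(1+o(1))\delta+O(\tau^{-3-\theta}),\qquad\lambda=(a\alpha+o(1))\tau^{-\theta}.$$

Hence

$$\nu+\lambda f'(\tau')=(1+o(1))\delta-(a\alpha\theta+o(1))\tau^{-1-2\theta}.$$

For large $\tau$ this is negative at $\delta=0$ and positive at $\delta=1$. Choose a zero $\delta$. It satisfies

$$\delta=(a\alpha\theta+o(1))\tau^{-1-2\theta}. \tag{3.9}$$

For $y=(\tau'',0,h)\in C_0$, convexity of $f$ now gives

$$\langle y-u,Ju-Jx\rangle=\lambda\big(h-1-f(\tau')-f'(\tau')(\tau''-\tau')\big)\ge0 .$$

**Step 2.** Show that adding $p$ does not change the projection.

Let $s$ and $s'$ be the ratios of the third to the first coordinate of $x$ and of $u$. Then $s\ge1/\tau$, and (3.9) gives $s'-s=(\alpha+o(1))\tau^{-1-\theta}$. By homogeneity and (2),

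$$\zeta=\tau'\chi(s')-\tau\chi(s)\ge\tau\big(\chi(s')-\chi(s)\big)\ge(b\alpha+o(1))\tau^{-2\theta}.$$

Therefore

$$\langle p-u,Ju-Jx\rangle=\frac{3a}b\,\zeta-(1+\theta)\lambda f(\tau')\ge a\alpha\big(2-\theta+o(1)\big)\tau^{-2\theta}>0 .$$

By Step 1 and Lemma 2.1, $u=\Pi_Cx$ for all large $\tau$.

**Step 3.** Iterate.

We have $(1-\alpha)u+\alpha Su=x(\tau')$. Start from $x(\tau_1)$ with $\tau_1$ large. Then $x_n=x(\tau_n)$, and the increments of $\tau_n$ are given by (3.9). Thus $\tau_n\to\infty$ and

$$\tau_{n+1}^{2+2\theta}-\tau_n^{2+2\theta}\to(2+2\theta)a\alpha\theta .$$

Since $\|x_n\|/\tau_n\to1$, the result follows. □

**Theorem 3.3.** *For each $0<\theta\le1$ there are norms on $\mathbb R^3$ that satisfy Theorem 3.1(b), have $c$ and $2k^2$ arbitrarily close to 1, and satisfy the hypotheses of Proposition 3.1. Hence the order $n^{1/(2+2\theta)}$ is attained. For $\theta=1$ the norms are real analytic away from $0$.*

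*Proof.* For $x=(\tau,\xi,h)\ne0$ put

$$\Phi(x)=\tfrac12\|x\|_2^2+\varepsilon\,\frac{\tau\,\xi\,(\xi^2+h^2)^{(1+\theta)/2}}{\|x\|_2^{1+\theta}},$$

and put $\Phi(0)=0$. This function is even, even in $h$, and homogeneous of degree two.

The factor $\xi(\xi^2+h^2)^{(1+\theta)/2}$ is smooth away from $\xi=h=0$ and homogeneous of degree $2+\theta$. It is therefore of class $C^2$, with $\theta$-Hölder second derivatives. For $\theta=1$ it is a polynomial.

It follows that $\Phi''$ is $\theta$-Hölder on the sphere, and that $\Phi''=I+O(\varepsilon)$ uniformly away from $0$. For small $\varepsilon>0$, the function $\sqrt{2\Phi}$ is thus a norm, and (2.2) holds with both constants equal to $1+O(\varepsilon)$. Finally,

$$\psi(s)=\tfrac12(1+s^2),\qquad\chi(s)=\varepsilon s^{1+\theta}(1+s^2)^{-(1+\theta)/2}\quad(s\ge0),$$

so Proposition 3.1 applies. □

We now show that cases (c) and (d) are sharp for every $q\neq2$ to which they apply.

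**Theorem 3.4.** *Let $E=L_q$ have dimension at least three, where $1<q<\infty$ and $q\ne2$.*

(i) *There are an affine nonexpansive retraction $S$, a closed convex set $C$ meeting $F(S)$ and a point $x_1$ such that (1.2), with $R=\Pi_C$, satisfies*

$$\lim_{n\to\infty}n^{-1/\min\{q,4\}}\|x_n\|\in(0,\infty).$$

*For $q\le4$, both $C$ and $F(S)$ can be taken to be planes.*

(ii) *Let $q<2$ and $\gamma>0$. There are an affine nonexpansive retraction $S$, a norm-one functional $A$ and a point $x_1$ such that (1.1) with $Q=\{1\}$ has a solution and (1.2), with $R=G_\gamma$, satisfies $\lim_n n^{-1/2}\|x_n\|\in(0,\infty)$.*

*Proof.* Three disjointly supported unit vectors span a copy of $\ell_q^3$. It is the range of a norm-one linear projection, and $J$ acts on it as the duality mapping of $\ell_q^3$. After composing $S$ and $A$ with this projection, it suffices to treat $E=\ell_q^3=\ell_q^2\oplus_q\mathbb R$.

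**Step 1.** Obtain the order $n^{1/q}$ with two planes.

Let $v,w\in\ell_q^2$ be the unit vectors in the directions $(1,2)$ and $(2^{q-1},-1)$. Then $\langle w,Jv\rangle=0$. On the other hand, $\langle v,Jw\rangle$ is a positive multiple of $2^{(q-1)^2}-2$, which is not zero.

Put $d=2$ if $q<2$ and $d=1/2$ if $q>2$. Define

$$S(y,t)=\big(dw+\langle y,Jv\rangle v,\ t\big),\qquad A(y,t)=\langle y,Jw\rangle,\qquad C=A^{-1}(1).$$

The mapping $S$ is an affine nonexpansive retraction onto the plane $(dw+\mathbb Rv)\times\mathbb R$. This plane meets $C$ because $\langle v,Jw\rangle\ne0$.

For $h,t>0$ we have $J(hw,t)=(h^*Jw,t^*)$, where

$$h^*=N^{2-q}h^{q-1},\qquad t^*=N^{2-q}t^{q-1},\qquad N=(h^q+t^q)^{1/q}. \tag{3.10}$$

The function $T\mapsto(1+T)^{2-q}T^{q-1}$ increases strictly from $0$ to $\infty$. Given $T=t^q$, there is therefore a unique $T'=(t')^q$ with

$$(1+T')^{2-q}(T')^{q-1}=(h^q+T)^{2-q}T^{q-1}. \tag{3.11}$$

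By (3.10), $J(w,t')-J(hw,t)$ is a multiple of $A$. Hence $\Pi_C(hw,t)=(w,t')$ by Lemma 2.1.

Now fix $h=1-\alpha+\alpha d$. The Mann step sends $(w,t')$ to $(hw,t')$. So, for any $t_1>0$, the orbit of $(hw,t_1)$ is $x_n=(hw,t_n)$, and $T_n=t_n^q$ obeys (3.11).

Our choice of $d$ gives $(2-q)(h^q-1)>0$, so $T'>T$ for every $T>0$. By continuity, $T_n\to\infty$. Expanding (3.11), we find

$$T_{n+1}+(2-q)=T_n+(2-q)h^q+O(1/T_n).$$

Thus $\|x_n\|^q/n\to(2-q)(h^q-1)>0$. This proves (i) for $q\le4$.

**Step 2.** Obtain the order $n^{1/4}$ for $q>4$.

The space $\ell_q^3$ is isometric to $\mathbb R^3$ with the norm given by

$$\|(\tau,\xi,h)\|^q=\tfrac13\big(|\tau+\xi+h|^q+|\tau+\xi-h|^q+|\tau-2\xi|^q\big).$$

This norm is even in $h$. The functions $\psi$ and $\chi$ are analytic near $0$, with $\psi''(0)=2(q-1)/3$ and

$$\chi(s)=\frac{(1+s)^{q-1}+(1-s)^{q-1}-2}{3\,\|(1,0,s)\|^{q-2}}=\frac{(q-1)(q-2)}3s^2+O(s^4).$$

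Proposition 3.1 applies with $\theta=1$ and completes the proof of (i).

**Step 3.** Prove (ii).

Use $S$ and $A$ from Step 1, so that $d=2$. At the point $(hw,t)$, the step $G_\gamma$ keeps $t^*$ fixed and lowers $h^*$ by $\gamma(h-1)$. The inverse of (3.10) is

$$h=N^{2-q'}(h^*)^{q'-1},\qquad t=N^{2-q'}(t^*)^{q'-1},\qquad N=\|(h^*,t^*)\|_{q'},$$

where $q'=q/(q-1)>2$. It gives $\partial t/\partial h^*=-(q'-2)ht/N^2$.

Let $|h-2|\le1/2$ and $t\to\infty$. Then $h^*\to\infty$. During the step, $h^*$ therefore changes by a factor $1+o(1)$, and so do $N$, $h$ and $t$. Hence $G_\gamma(hw,t)=(h'w,t')$, where, uniformly in $h$,

$$h'=h+o(1),\qquad t'=t+\frac{(q'-2)\gamma h(h-1)+o(1)}t .$$

The Mann step keeps $t'$ and replaces $h'$ by $2+(1-\alpha)(h'-2)$.

Start with $h_1=2$ and $t_1$ large. By induction, $x_n=(h_nw,t_n)$ with $|h_n-2|\le1/2$ and $t_n\uparrow\infty$. It follows that $h_n\to2$ and $t_{n+1}^2-t_n^2\to4(q'-2)\gamma>0$. □

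These results also determine how nearly quasi-nonexpansive the generalized projection of $L_q$ is.

**Corollary 3.1.** *Let $E$ be as in Theorem 3.4 and let $\rho>0$. The following are equivalent:*

(1) *there is $K$ such that $\|\Pi_Cx-p\|^\rho\le\|x-p\|^\rho+K\|p\|^\rho$ for every closed convex $C\subset E$, every $p\in C$ and every $x\in E$;*

(2) *$\rho\le\min\{q,4\}$.*

*Proof.* Put $r=\min\{q,4\}$. If $\rho\le r$, raise (3.1) to the power $\rho/r$ and use subadditivity. Conversely, (1) gives $\|x_n\|=O(n^{1/\rho})$ for the sequence in Theorem 3.4(i), so $\rho\le r$. □

## 4. THE APPLICATION

We apply the results to a problem that involves both of the usual Banach space versions of a monotone operator.

**Definition 4.1.** An operator $V:E\to2^E$ is *m-accretive* if $(I+\mu V)^{-1}$ is a nonexpansive mapping defined on all of $E$ for every $\mu>0$.

Let $V$ be m-accretive and let $B:E\to2^{E^*}$ be maximal monotone. Consider the problem

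$$\text{find } p\in V^{-1}(0)\cap B^{-1}(0), \tag{4.1}$$

and the alternating proximal point method

$$x_{n+1}=(I+\mu V)^{-1}J_\lambda^Bx_n. \tag{4.2}$$

In a Hilbert space, (4.2) converges weakly to a solution whenever one exists [5].

**Theorem 4.1.** *Let $E=L_q$ have dimension at least three, where $1<q<\infty$ and $q\ne2$, and let $\lambda,\mu>0$. If (4.1) has a solution, then every sequence (4.2) satisfies*

$$\|x_n\|=O\big(n^{1/\min\{q,4\}}\big).$$

*There are an affine m-accretive operator $V$, a normal cone operator $B$ and a point $x_1$ for which (4.1) has a solution and $n^{-1/\min\{q,4\}}\|x_n\|$ tends to a positive limit.*

*Proof.* Let $p$ solve (4.1). The resolvent of $V$ does not increase the distance to $p$, and $J_\lambda^B$ is 1-firm at $p$. Summing (3.1) gives the upper bound.

For the example, take $S$, $C$ and $x_1$ from Theorem 3.4(i) with $\alpha=\mu/(1+\mu)$. Let $B$ be the normal cone operator of $C$ and let $V=I-S$. Since $S$ is affine and $S^2=S$,

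$$(I+sV)^{-1}=\frac{I+sS}{1+s},\qquad s>0 .$$

Hence $V$ is m-accretive, and (4.2) coincides with (1.2) for $R=\Pi_C$. The solution set of (4.1) is $F(S)\cap C$, which is nonempty. The conclusion follows from Theorem 3.4(i). □
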